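# Oracle complexity of improving a feasible point to a Levitin–Polyak approximate efficient solution in convex and quasiconvex vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine how many oracle queries are needed to replace a feasible point of a vector optimization problem by a point whose value is worse by at most $\sigma$ in the cone order and lies within $\varepsilon$ of the set of minimal values. The second requirement is the one that defines Levitin–Polyak (LP) minimizing sequences. The objective is 1-Lipschitz, the feasible set is compact and convex of diameter at most one, and the number of variables is unrestricted. The ordering cone is any fixed closed, convex, pointed cone with nonempty interior in $\mathbb R^p$, $p\ge2$. Well-posedness is not assumed. For cone convex objectives and small $\sigma,\varepsilon$, the answer has order $\sigma^{-2}(1+w(\sigma)/\varepsilon)^2$, where $w(\sigma)$ is the largest diameter of a cap of depth $\sigma$ in a base of the cone. For cone quasiconvex objectives, the order is the same if $p\ge3$ and is $(\sigma\varepsilon)^{-2}$ if $p=2$. The constants depend on the cone. The upper bounds are deterministic, and the lower bounds hold for randomized methods. For convex problems on compact sets, we also obtain a Lipschitz error bound through scalarization and a sharp stability estimate for minimal values.

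**Keywords** Levitin–Polyak minimizing sequence · Quasiconvexity · Efficiency · Error bound · Oracle complexity

**Mathematics Subject Classification** 49K40 · 90C26 · 90C29 · 90C60

## 1 Introduction

Well-posedness guarantees that a numerical method which nearly attains the optimal value also comes close to a solution. Tykhonov [20] formulated this requirement for feasible minimizing sequences. Levitin and Polyak [13] admitted sequences that violate the constraints by vanishing amounts.

For vector problems, Huang and Yang [10] studied LP well-posedness with respect to weakly efficient solutions, and genericity results for well-posed problems can be found in Rocca [18]. Lalitha and Chatterjee [12] worked with efficient solutions and required the values of a minimizing sequence to approach the minimal set $\operatorname{Min}f(S)$. For continuous quasiconvex problems satisfying boundedness conditions, they proved that LP well-posedness is equivalent to compactness of the efficient set. They proposed scalarization and Lipschitz-type continuity as subjects for further study.

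Two difficulties remain. First, the efficient set need not be closed, even for a convex problem with three criteria [1]. Second, well-posedness describes the behaviour of an LP minimizing sequence but does not say how to produce one. In the scalar Lipschitz case this is well understood: accuracy $\varepsilon$ costs on the order of $\varepsilon^{-2}$ queries, for convex and quasiconvex functions alike [11,16]. In the vector case, the usual convergence theorems concern critical or weakly efficient points [3]. The usual complexity bounds concern criticality measures or merit functions that vanish at every weakly efficient point [9,19,21]. Such quantities do not control the distance to $\operatorname{Min}f(S)$.

In this paper, we find the exact order of the cost of the following task. A feasible point $x_0$ is given, and one seeks a point $x$ with
$$f(x)\le f(x_0)+\sigma e,\qquad f(x)\in\operatorname{Min}f(S)+B[0,\varepsilon],$$
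where $e$ is a fixed interior point of the ordering cone. We consider Lipschitz objectives on compact convex sets, with the cone fixed and the number of variables unrestricted. The cost is governed by a modulus $w$ that measures the flatness of the cone (Theorem 6.2). For $\sigma=\varepsilon\to0$, the orders are as follows.

| Ordering cone in $\mathbb R^p$ | Convex | Quasiconvex |
|---|---|---|
| any cone, $p=2$ | $\varepsilon^{-2}$ | $\varepsilon^{-4}$ |
| Lorentz cone, $p\ge3$ | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ |
| $q$-norm cone, $p\ge3$, $2\le q<\infty$ | $\varepsilon^{-4+2/q}$ | $\varepsilon^{-4+2/q}$ |
| polyhedral cone, $p\ge3$ | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ |

For the Pareto order, the scalar cost is therefore squared from three convex criteria, or two quasiconvex criteria, onwards. These are also the first cases in which the minimal set can fail to be closed. To our knowledge, matching bounds for this task have not been given before.

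Section 2 fixes the notation and the oracle model. Section 3 contains the error bound, the stability estimate and the upper bound for convex problems. Quasiconvex problems are treated in Sect. 4 for arbitrary cones and in Sect. 5 for rotund cones. In Sect. 6, we prove the lower bounds and the main theorem. Section 7 contains concluding remarks.

## 2 Preliminaries

Throughout, $p\ge2$ and $C\subseteq\mathbb R^p$ is a closed, convex, pointed cone with nonempty interior. We write $y\le y'$ if $y'-y\in C$. Let $C^*$ be the cone of linear functionals that are nonnegative on $C$. Fix $e\in\operatorname{int}C$ and $\ell\in\operatorname{int}C^*$ with $\ell(e)=1$, and consider the compact bases
$$K:=\{c\in C:\ell(c)=1\},\qquad \Gamma:=\{\gamma\in C^*:\gamma(e)=1\}.$$
Let $\Gamma_0$ consist of those $\gamma\in\Gamma$ that vanish somewhere on $K$. This is the relative boundary of $\Gamma$, so it contains the set $E$ of extreme points of $\Gamma$. Every relative boundary point of $K$ is a zero of some $\gamma\in E$.

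We put
$$g(y):=\max_{\gamma\in\Gamma}\gamma(y)=\min\{s:y\le se\},\qquad \|y\|:=\max_{\gamma\in\Gamma}|\gamma(y)|,\qquad b:=\max_{c\in K}\|c\|.$$
The first two maxima are attained on $E$. We have $\ell\le g$, $b\ge1$ and $\|c\|\le b\,\ell(c)$ for $c\in C$. For $C=\mathbb R^p_+$ and $e=(1,\dots,1)$, this norm is the maximum norm. The space $\mathbb R^m$ carries the Euclidean norm. The closed balls of radius $\varepsilon$ about the origin in $\mathbb R^m$ and $\mathbb R^p$ are $B(0,\varepsilon)$ and $B[0,\varepsilon]$. The symbols $O$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $C,e,\ell$.

We study the problem
$$\text{(P)}\qquad\min_{x\in S}f(x),$$
where $S\subseteq\mathbb R^m$ is nonempty, compact and convex, and $f:\mathbb R^m\to\mathbb R^p$ is continuous. A point $y\in f(S)$ belongs to $\operatorname{Min}f(S)$ if no other point $y'\in f(S)$ satisfies $y'\le y$. Below every $y\in f(S)$ there is a minimal point, obtained by minimizing $\ell$ over $f(S)\cap(y-C)$. Following [12], let
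$$D(\varepsilon):=\{x\in S+B(0,\varepsilon):f(x)\in\operatorname{Min}f(S)+B[0,\varepsilon]\}.$$
A sequence $\{x_n\}$ is *LP minimizing* if $x_n\in D(\varepsilon_n)$ for some positive $\varepsilon_n\to0$.

**Definition 2.1** A point $x$ is a *$(\sigma,\varepsilon)$-improvement* of $x_0\in S$ if $x\in D(\varepsilon)$ and $f(x)\le f(x_0)+\sigma e$.

The map $f$ is *$C$-convex* if $\gamma\circ f$ is convex for every $\gamma\in\Gamma$. In that case $f(S)+C$ is convex. It is *quasi $C$-convex* if $\{x:f(x)\le\alpha\}$ is convex for every $\alpha\in\mathbb R^p$ [14]. We use the following finite dimensional case of a theorem of Benoist, Borwein and Popovici.

**Lemma 2.1** [4] The map $f$ is quasi $C$-convex if and only if $\gamma\circ f$ is quasiconvex for every $\gamma\in E$.

We next introduce the geometric quantity that governs our results.

**Definition 2.2** The *cap modulus* of $C$ is
$$w(\sigma):=\max\{\|c-c'\|:\ c,c'\in K,\ \gamma\in\Gamma_0,\ \gamma(c)\le\sigma,\ \gamma(c')\le\sigma\},\qquad\sigma>0.$$
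The cone $C$ is *rotund* if every $\gamma\in\Gamma_0$ has exactly one zero in $K$.

**Lemma 2.2** The function $w$ is nondecreasing, and $w(t\sigma)\le t\,w(\sigma)$ for $t\ge1$. For $0<\sigma\le1$:

(i) $\sigma\le w(\sigma)\le b$;

(ii) $w(\sigma)\asymp\sigma$ if $p=2$, and $w(\sigma)\gtrsim\sqrt\sigma$ if $p\ge3$;

(iii) $w(\sigma)\asymp1$ if $C$ is not rotund.

*Proof* Monotonicity is clear. Let $\gamma\in\Gamma_0$ vanish at $d\in K$. The homothety with centre $d$ and ratio $1/t$ maps $K\cap\{\gamma\le t\sigma\}$ into $K\cap\{\gamma\le\sigma\}$, so $w(t\sigma)\le t\,w(\sigma)$. Since $w(1)\ge\|e-d\|\ge1$, we get $w(\sigma)\ge\sigma$. Every functional in $\Gamma$ maps $K$ into $[0,b]$, so $w\le b$. This proves (i), and (iii) follows from the definition.

If $p=2$, then $K$ is a segment and $\Gamma_0$ consists of two nonconstant affine functions on it. Hence $w(\sigma)=O(\sigma)$. If $p\ge3$, take a largest Euclidean ball of dimension $p-1$ in $K$. It touches the relative boundary of $K$ at a zero of some $\gamma\in\Gamma_0$. For small $\sigma$, the inequality $\gamma\le\sigma$ cuts from this ball a cap of height proportional to $\sigma$, whose diameter has order $\sqrt\sigma$. □

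**Example 2.1** Let $p\ge3$, $2\le q<\infty$, $C=\{(t,u):\|u\|_q\le t\}$, $e=(1,0)$ and $\ell(t,u)=t$. If $(1,u)$ and $(1,u')$ lie in a cap of depth $\sigma\le1$, then $\|(u+u')/2\|_q\ge1-\sigma$. Clarkson's inequality gives $\|(u-u')/2\|_q^q\le1-(1-\sigma)^q\le q\sigma$. Conversely, the two points with $u=(1-\sigma,\pm\sigma^{1/q},0,\dots,0)$ lie in one such cap. Thus $w(\sigma)\asymp\sigma^{1/q}$.

We now describe the model of computation. Problem (P) is *normalized* if $\operatorname{diam}S\le1$ and $f$ is 1-Lipschitz on $\mathbb R^m$. A *normal* of a real function $\varphi$ at $x$ is a unit vector $\nu$ such that $\langle\nu,x'-x\rangle\le0$ whenever $\varphi(x')<\varphi(x)$. A method knows $S$ and $x_0$, and learns about $f$ by querying points $x\in\mathbb R^m$.

- For $C$-convex $f$, the oracle returns $f(x)$ and a subgradient, that is, a linear map $J$ with $f(x')\ge f(x)+J(x'-x)$ for all $x'$.
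- For quasi $C$-convex $f$, the oracle returns $f(x)$ and a normal of $\gamma\circ f$ at $x$ for each $\gamma\in E$. Our methods use only one of these normals per query.

**Definition 2.3** Let $T_{\rm c}(\sigma,\varepsilon)$ be the least $T$ for which some, possibly randomized, method makes at most $T$ queries and returns a $(\sigma,\varepsilon)$-improvement with probability at least $2/3$. This is required for every $m$, every normalized $C$-convex problem, every $x_0\in S$ and every admissible oracle. The number $T_{\rm q}(\sigma,\varepsilon)$ is defined in the same way for quasi $C$-convex problems.

A subgradient $J$ gives a normal of $\gamma\circ f$ for every $\gamma\in\Gamma$: normalize $J^{\mathsf T}\gamma$, or take a fixed unit vector if $J^{\mathsf T}\gamma=0$. Hence $T_{\rm c}\le T_{\rm q}$. Both oracles provide normals of the 1-Lipschitz functions $g(f(\cdot)-\alpha)$, since one may use the normal of $\gamma\circ f$ for any $\gamma\in E$ attaining the maximum.

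Our only subroutine is the classical switching subgradient method of Polyak [17]; see also [11]. Given 1-Lipschitz functions $\varphi,G$ and $0<\tau\le1$, start at any $z_0\in S$. Let $z_{k+1}$ be the projection of $z_k-\tau\nu_k$ onto $S$, where $\nu_k$ is a normal at $z_k$ of $G$ if $G(z_k)>\tau$, and of $\varphi$ otherwise. Among the points $z_k$ with $k\le\tau^{-2}$ and $G(z_k)\le\tau$, if there are any, return one with the least value of $\varphi$. We call this procedure $\operatorname{Solve}(\varphi,G,\tau)$. It uses at most $2\tau^{-2}$ queries.

**Lemma 2.3** If $x^*\in S$ and $G(x^*)\le0$, then $\operatorname{Solve}(\varphi,G,\tau)$ returns $x\in S$ with $G(x)\le\tau$ and $\varphi(x)\le\varphi(x^*)+\tau$.

*Proof* Suppose that $z_k$ violates one of these inequalities. The function $\psi$ used at step $k$ then satisfies $\psi(x^*+\tau\nu_k)\le\psi(x^*)+\tau<\psi(z_k)$. Thus $\langle\nu_k,z_k-x^*\rangle\ge\tau$, and
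$$\|z_{k+1}-x^*\|^2\le\|z_k-x^*\|^2-\tau^2.$$
As $\operatorname{diam}S\le1$, this cannot happen for all $0\le k\le\tau^{-2}$. □

## 3 Scalarization and an error bound for the convex vector problem

Minimizing $\ell\circ f$ over the points that dominate $x_0$ is a classical way to find an efficient solution (see Benson [5]). We consider the relaxed problem
$$(\mathrm P_\sigma)\qquad a_\sigma:=\min\{\ell(f(x)):x\in S,\ f(x)\le f(x_0)+\sigma e\}.$$
In this section, we show that its approximate solutions have values close to $\operatorname{Min}f(S)$. An exact penalty argument would multiply the constraint violation by a factor of order $1/\sigma$. We obtain $w(\sigma)/\sigma$ by applying Ekeland's perturbation [8] inside a level hyperplane of $\ell$.

**Theorem 3.1** Let $0<\sigma\le1$, $\delta,\eta\ge0$ and $x_0,x\in S$. If the following conditions hold:

(i) $f(S)+C$ is convex and $\operatorname{diam}f(S)\le R$;

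(ii) $f(x)\le f(x_0)+(\sigma+\delta)e$;

(iii) $\ell(f(x))\le a_\sigma+\eta$;

then
$$\operatorname{dist}(f(x),\operatorname{Min}f(S))\le b\eta+(1+R)\frac{w(\sigma)}{\sigma}\,\delta.$$

*Proof* Put $U:=f(S)+C$, $y_0:=f(x_0)$, $\kappa:=w(\sigma)/\sigma$ and $\Phi(y):=g(y-y_0)$. Note that $\operatorname{Min}U=\operatorname{Min}f(S)$.

Choose a minimal point $y^*\le f(x)$. If $\ell(f(x)-y^*)\le\eta$, then $\|f(x)-y^*\|\le b\eta$ and we are done. Otherwise, let $\eta<\eta'\le\ell(f(x)-y^*)$, and take $y_1\in[y^*,f(x)]$ with $\ell(f(x)-y_1)=\eta'$. Then
$$y_1\in U,\qquad\|f(x)-y_1\|\le b\eta',\qquad\ell(y_1)<a_\sigma,\qquad\Phi(y_1)\le\sigma+\delta.$$
The set $V:=\{y\in U:\ell(y)=\ell(y_1)\}$ is compact, and $\Phi>\sigma$ on $V$ by the definition of $a_\sigma$. Fix $0<\theta<1/((1+R)\kappa)$, and let $z$ minimize $\Phi(y)+\theta\|y-y_1\|$ over $V$. Comparison with $y_1$ gives
$$\|z-y_1\|\le\delta/\theta.\tag{1}$$

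We claim that $z$ is minimal. If not, there is $c\in K$ such that $z-tc\in U$ for small $t>0$. Put $s:=\Phi(z)>\sigma$ and $A:=\ell(y_0-z)$. Since $\ell(z)<a_\sigma\le\ell(y_0)$ and $z\in U$, we have $0<A\le R$. The vector $y_0+se-z$ lies in $C$, so it equals $(A+s)d$ for some $d\in K$. Consider
$$h:=y_0-z-Ac=A(d-c)+s(d-e).$$
By convexity of $U$, and since $\ell(h)=0$, we have $z+th\in V$ for small $t>0$. The choice of $z$ therefore gives $\Phi'(z;h)\ge-\theta\|h\|$.

This directional derivative equals $\gamma(h)$ for some $\gamma\in\Gamma$ with $\gamma(z-y_0)=s$. Then $\gamma(d)=0$, so $\gamma\in\Gamma_0$ and
$$s+A\gamma(c)=-\gamma(h)\le\theta\|h\|.\tag{2}$$
By Lemma 2.2, $\|d-c'\|\le\kappa\max\{\sigma,\gamma(c')\}$ for every $c'\in K$. Taking $c'=c$ and $c'=e$, we obtain
$$\|h\|\le\kappa\bigl(A\sigma+A\gamma(c)+s\bigr)\le(1+R)\kappa\bigl(s+A\gamma(c)\bigr).$$
This contradicts (2), and the claim follows.

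By (1), the distance in question is at most $b\eta'+\delta/\theta$. Let $\eta'\downarrow\eta$ and $\theta\uparrow1/((1+R)\kappa)$. □

The first example below, of a type going back to [1], shows that the theorem covers ill-posed problems. The second shows that convexity cannot be replaced by quasiconvexity.

**Example 3.1** Let $C=\mathbb R^3_+$, let $f$ be the identity, and let $S$ be the convex hull of $(0,1,0)$ and the arc $(1-\cos t,1-\sin t,1)$, $0\le t\le\pi/2$. The points of the arc with $t>0$ are efficient, but their limit $(0,1,1)$ is not. Hence (P) is not LP well-posed in the sense of [12], although Theorem 3.1 applies.

**Example 3.2** Let $C=\mathbb R^2_+$, $e=(1,1)$, $\ell(y)=(y_1+y_2)/2$, $S=[0,2]$ and $x_0=0$. For $\delta>0$ with $\sigma+\delta\le1/2$, let $f(x)=(-x,\min\{x,\sigma+\delta\})$. The point $x=1$ satisfies (ii) and (iii) with $\eta=0$. Its value is at distance at least $1/2$ from $\operatorname{Min}f(S)$, however small $\delta$ is.

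Convergence of minimal points under perturbations was studied by Attouch and Riahi [2] and by Lucchetti and Miglierina [15]. Theorem 3.1 gives a uniform quantitative statement.

**Corollary 3.1** Assume condition (i) of Theorem 3.1, and let $0<\sigma\le1$. Let $Y\subseteq\mathbb R^p$ be a compact set within Hausdorff distance $\delta$ of $f(S)$. For every $x_0\in S$ there is $y\in\operatorname{Min}Y$ with $y\le f(x_0)+(\sigma+\delta)e$ and
$$\operatorname{dist}(y,\operatorname{Min}f(S))\le\Bigl(1+2b+2(1+R)\frac{w(\sigma)}\sigma\Bigr)\delta.$$

*Proof* Let $y$ minimize $\ell$ over the points of $Y$ below $f(x_0)+(\sigma+\delta)e$. This set contains a point within $\delta$ of the value of a solution of $(\mathrm P_\sigma)$. Hence $y$ exists, $y\in\operatorname{Min}Y$ and $\ell(y)\le a_\sigma+\delta$. Apply Theorem 3.1, with both tolerances equal to $2\delta$, to a point of $f(S)$ within $\delta$ of $y$. □

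We next construct two nearby problems with distant minimal sets. Let $0<\sigma\le1/4$ and $\rho>0$. Choose $\gamma\in\Gamma_0$ and $c_1,c_2\in K$ attaining the maximum in the definition of $w(\sigma)$, and put
$$u:=\tfrac12(c_1-c_2),\qquad v:=\tfrac12(c_1+c_2)-2\sigma e.$$
Then
$$\gamma(-v)\ge\sigma,\quad|\gamma(u)|\le\sigma/2,\quad\ell(u)=0,\quad\tfrac12\le\ell(v)\le1,\quad\|v\|\le b.\tag{3}$$
Consider the feasible set $S_\rho:=[0,10+5\rho]\times[-\rho,\rho]$ and the $C$-convex maps
$$f_\pm(s,r):=-sv+ru+3\sigma|r\mp\rho|\,e.\tag{4}$$

**Lemma 3.1** If $y_\pm\in\operatorname{Min}f_\pm(S_\rho)$ and $\ell(y_\pm)\ge-5$, then $\|y_+-y_-\|\ge\rho\,w(\sigma)/(3b)$.

*Proof* Fix a sign, write $y_\pm=f_\pm(s,r)$, and put $t:=|r\mp\rho|\le2\rho$. From (3) and $\ell(y_\pm)\ge-5$ we get $s\le10+3\rho$. Hence $(s+t,\pm\rho)\in S_\rho$. For some $i\in\{1,2\}$,
$$y_\pm-f_\pm(s+t,\pm\rho)=t(c_i+\sigma e).$$
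Minimality forces $t=0$, so $y_\pm\in\pm\rho u+\mathbb Rv$.

Thus $y_+-y_-=2\rho u+\mu v$ for some $\mu\in\mathbb R$. Applying $\ell$ gives $|\mu|\le2\|y_+-y_-\|$. Therefore
$$\rho\,w(\sigma)=\|2\rho u\|\le(1+2b)\|y_+-y_-\|\le3b\|y_+-y_-\|.\qquad\square$$

**Remark 3.1** The factor $w(\sigma)/\sigma$ in Corollary 3.1 has the best possible order for every cone. Take $\rho\le1/6$ and $\delta:=6\sigma\rho\le\sigma$. The sets $f_\pm(S_\rho)$ are within Hausdorff distance $\delta$. If $y=f_-(s,r)$ is minimal and $y\le f_+(0,0)+2\sigma e$, then applying $\gamma$ gives $s\le3$, so $\ell(y)\ge-3$. Points with $\ell<-5$ are at distance more than $2$ from $y$. Lemma 3.1 now yields
$$\operatorname{dist}(y,\operatorname{Min}f_+(S_\rho))\ge\frac{w(\sigma)}{18b\,\sigma}\,\delta.$$

We end the section with the upper bound for convex problems.

**Theorem 3.2** If (P) is normalized and $C$-convex and $0<\sigma,\varepsilon\le1$, then a feasible $(\sigma,\varepsilon)$-improvement can be found deterministically with at most $2\tau^{-2}$ queries, where
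$$\tau:=\min\Bigl\{\frac\sigma2,\ \frac{\sigma\varepsilon}{(b+5)w(\sigma)}\Bigr\}.$$

*Proof* Let $x$ be returned by $\operatorname{Solve}(\ell\circ f,\ g(f(\cdot)-f(x_0))-\sigma/2,\ \tau)$. By Lemma 2.3, $f(x)\le f(x_0)+(\sigma/2+\tau)e$ and $\ell(f(x))\le a_{\sigma/2}+\tau$. Theorem 3.1 with $R=1$ gives
$$\operatorname{dist}(f(x),\operatorname{Min}f(S))\le b\tau+4\tau\,w(\sigma)/\sigma<\varepsilon.\qquad\square$$

## 4 Improvements for the quasiconvex vector problem

When $f$ is only quasi $C$-convex, the function $\ell\circ f$ need not be quasiconvex, and Example 3.2 shows that solving $(\mathrm P_\sigma)$ approximately would not suffice anyway. We instead bisect the remaining slack and the remaining gain in $\ell$ at the same time. Keeping a certificate on a shrinking region, with summable losses, is similar in spirit to the trapping method of Bubeck and Mikulincer [7] for stationary points.

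**Lemma 4.1** Let (P) be normalized and quasi $C$-convex, let $0<\sigma\le1$, and let $n\ge1$ be an integer. There is $\delta\in[2^{-n-1}\sigma,2^{-n}\sigma]$ such that $O(\delta^{-2})$ queries suffice to find deterministically a point $x\in S$ satisfying:

(i) $f(x)+\delta e\le f(x_0)+\sigma e$;

(ii) $\ell(f(x)-y)\le3\delta/\sigma$ for every $y\in f(S)$ with $y\le f(x)+\delta e$.

*Proof* Put $\delta_0:=\sigma$, $\eta_0:=1$ and, for $0\le k<n$,
$$t_k:=\frac1{16(n-k)^2},\qquad\delta_{k+1}:=(\tfrac12-t_k)\delta_k,\qquad\eta_{k+1}:=(\tfrac12+2t_k)\eta_k.$$
Then $\delta_k\le\eta_k$. Since $\sum t_k<1/8$, we have $\frac34\,2^{-n}\sigma\le\delta_n\le2^{-n}\sigma$ and $\eta_n\le2^{1-n}\le3\delta_n/\sigma$.

We construct $x_k\in S$ and $\mu_k\in\mathbb R$ such that the vectors $f(x_k)+\delta_ke$ are nonincreasing in $k$ and
$$\ell(f(x_k))\le\mu_k+\eta_k,\qquad\ell(y)\ge\mu_k\ \text{ for all }y\in f(S)\text{ with }y\le f(x_k)+\delta_ke.\tag{5}$$
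Then $x:=x_n$ and $\delta:=\delta_n$ satisfy (i) and (ii). For $k=0$, take $\mu_0:=\ell(f(x_0))-1$.

Given $x_k$ and $\mu_k$, put $\alpha:=f(x_k)+\delta_{k+1}e$ and
$$Z:=\{y\in\mathbb R^p:y\le\alpha,\ \mu_k\le\ell(y)\le\mu_k+\eta_k/2\}.$$
Every $y\in Z$ satisfies $\|\alpha-y\|\le b\,\ell(\alpha-y)\le2b\eta_k$. By comparison of volumes, $Z$ contains a $t_k\eta_k$-net with at most $(1+4b/t_k)^p$ points. For each point $\zeta$ of the net, run
$$\operatorname{Solve}\bigl(g(f(\cdot)-\zeta),\ g(f(\cdot)-\alpha),\ t_k\delta_k\bigr).$$
Any returned point $x'$ satisfies $f(x')\le f(x_k)+\frac12\delta_ke$. There are two cases.

*Case 1: Some returned point $x'$ satisfies $\ell(f(x'))\le\mu_k+\eta_{k+1}$.* Put $x_{k+1}:=x'$ and $\mu_{k+1}:=\mu_k$. Since $f(x')+\delta_{k+1}e\le f(x_k)+\delta_ke$, condition (5) persists.

*Case 2: There is no such point.* Then $f(S)\cap Z=\emptyset$. Indeed, a point of this intersection would be within $t_k\eta_k$ of some $\zeta$. By Lemma 2.3, the corresponding run would return $x'$ with
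$$\ell(f(x'))\le\ell(\zeta)+t_k\eta_k+t_k\delta_k\le\mu_k+\eta_{k+1}.$$
It follows from (5) that $\ell(y)>\mu_k+\eta_k/2$ for every $y\in f(S)$ with $y\le\alpha$. Hence (5) persists with $x_{k+1}:=x_k$ and $\mu_{k+1}:=\mu_k+\eta_k/2$.

Finally, $\delta_{n-j}\ge2^j\delta$, so the total number of queries is at most
$$\delta^{-2}\sum_{j\ge1}512\,j^4(1+64bj^2)^p\,4^{-j}=O(\delta^{-2}).\qquad\square$$

**Theorem 4.1** If (P) is normalized and quasi $C$-convex and $0<\sigma,\varepsilon\le1$, then a feasible $(\sigma,\varepsilon)$-improvement can be found deterministically with $O((\sigma\varepsilon)^{-2})$ queries.

*Proof* Apply Lemma 4.1 with the least $n$ such that $3b\,2^{-n}\le\varepsilon$. Any minimal point $y\le f(x)$ satisfies $\|f(x)-y\|\le3b\delta/\sigma\le\varepsilon$. □

## 5 Improvements for the quasiconvex vector problem and rotundity of the cone

If $C$ is not rotund, Theorems 3.2 and 4.1 give the same order. In this section, we assume that $C$ is rotund, $p\ge3$ and $f$ is quasi $C$-convex. We show that the order in Theorem 3.2 can still be attained.

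The first lemma excludes plateaus such as the one in Example 3.2.

**Lemma 5.1** If $y\in\operatorname{Min}f(S)$, $\bar y\in f(S)$ and $g(y-\bar y)>0$, then $y$ is a limit of points $y'\in f(S)$ with $g(y'-\bar y)<g(y-\bar y)$.

*Proof* Put $s:=g(y-\bar y)$. Let $y(t)$, $0\le t\le1$, be the image under $f$ of a segment in $S$, with $y(0)=y$ and $y(1)=\bar y$. By quasi $C$-convexity, $y(t)\le\bar y+se$. Let $t_1<1$ be the largest $t$ with $g(y(t)-\bar y)=s$, and choose $\gamma\in E$ with $\gamma(y(t_1)-\bar y)=s$. By Lemma 2.1, $\gamma(y-\bar y)=s$ as well. If $d$ is the unique zero of $\gamma$ in $K$, it follows that
$$y=\bar y+se-\Delta_0d,\qquad y(t_1)=\bar y+se-\Delta_1d$$
for some $\Delta_0,\Delta_1\ge0$.

Since $p\ge3$, there are relative boundary points $d'\ne d$ of $K$ arbitrarily close to $d$. If $\gamma'\in E$ vanishes at $d'$, rotundity gives $0<\gamma'(d)\le\|d-d'\|$. We may therefore choose $\gamma'\in E$ with $\gamma'(d)>0$ and $\Delta_1\gamma'(d)<s$.

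If $\Delta_1<\Delta_0$, then $\gamma'(y(t_1))$ exceeds both $\gamma'(y)$ and $\gamma'(\bar y)$, contrary to Lemma 2.1. Hence $y(t_1)\le y$, and minimality gives $y(t_1)=y$. The points $y(t)$ with $t\downarrow t_1$ have the required property. □

For any $c,c'\in K$, some $\gamma\in E$ is positive at both: take one that vanishes at a relative boundary point different from $c$ and $c'$. By continuity and compactness,
$$\beta:=\min_{c,c'\in K}\ \sup_{\gamma\in E}\ \min\{\gamma(c),\gamma(c')\}\in(0,b].$$
Put $\lambda:=b/\beta\ge1$. The next lemma shows that a shallow section of $f(S)$ is concentrated near one ray.

**Lemma 5.2** Let $\alpha\in\mathbb R^p$, $c,c'\in K$ and $\Delta,\Delta',\tau>0$. If the following conditions hold:

(i) $\alpha-\Delta c$ and $\alpha-\Delta'c'$ belong to $f(S)$;

(ii) no $y\in f(S)$ satisfies $y\le\alpha-\tau e$;

then $\|c-c'\|\le2w(\lambda\tau/\Delta_0)$, where $\Delta_0:=\min\{\Delta,\Delta'\}$.

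*Proof* Join preimages of the two points by a segment $x(t)$ in $S$, and put $h(t):=\alpha-f(x(t))\in C$. By Lemma 2.1,
$$\gamma(h(t))\ge\Delta_0\min\{\gamma(c),\gamma(c')\}\qquad\text{for all }\gamma\in E.\tag{6}$$
Thus $\|h(t)\|\ge\beta\Delta_0$ and $\ell(h(t))\ge\Delta_0/\lambda$. Consequently, $c(t):=h(t)/\ell(h(t))$ is a continuous path in $K$ from $c$ to $c'$. Choose $t$ such that $c(t)$ is equidistant from $c$ and $c'$.

By (ii), there is $\gamma\in E$ with $\gamma(h(t))<\tau$. Then $\gamma(c(t))\le\lambda\tau/\Delta_0$, and by (6) the same bound holds for one of $\gamma(c)$, $\gamma(c')$. The common distance is therefore at most $w(\lambda\tau/\Delta_0)$. □

**Theorem 5.1** Let $0<\sigma,\varepsilon\le1$. If the following conditions hold:

(i) $C$ is rotund and $p\ge3$;

(ii) (P) is normalized and quasi $C$-convex;

then a feasible $(\sigma,\varepsilon)$-improvement can be found deterministically with $O\bigl(\sigma^{-2}(1+w(\sigma)/\varepsilon)^2\bigr)$ queries.

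*Proof* Let $n\ge1$ be the least integer with $40b^2\lambda\,2^{-n}w(\sigma)\le\varepsilon$. Obtain $x$ and $\delta$ from Lemma 4.1, and put $r:=8\lambda\delta\,w(\sigma)/\sigma$. Then
$$\delta\le r,\qquad5b^2r\le\varepsilon,\qquad\delta^{-1}=O\bigl(\sigma^{-1}(1+w(\sigma)/\varepsilon)\bigr).$$

We first describe the method. Run $\operatorname{Solve}(g(f(\cdot)-f(x)),0,\delta)$. Let $\bar y$ be the value of the returned point or $f(x)$, whichever makes $g(\cdot-f(x))$ smaller. Put $\alpha:=\bar y+\delta e$. Then $\bar y\le f(x)$, and $\bar y$ minimizes $g(\cdot-f(x))$ over $f(S)$ up to $\delta$. Together with Lemma 4.1, this gives $\alpha\le f(x_0)+\sigma e$ and
$$f(S)\cap(\alpha-3\delta e-C)=\emptyset,\qquad\ell(\alpha-y')\le4\delta/\sigma\ \text{ for }y'\in f(S)\cap(\alpha-C).\tag{7}$$

By Carathéodory's theorem, $\ell$ is a convex combination of some $\gamma_1,\dots,\gamma_p\in E$. Let
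$$m_i:=\min\{\gamma_i(y'):y'\in f(S),\ y'\le\bar y\}.$$
For each $i$, the procedure $\operatorname{Solve}(\gamma_i\circ f,\ g(f(\cdot)-\bar y),\ \delta)$ returns a feasible point whose value $y_i$ satisfies $y_i\le\alpha$ and $\gamma_i(y_i)\le m_i+\delta$. Choose $i,j$ maximizing $M:=\gamma_j(\alpha-y_i)$, and output the point with value $y:=y_i$. The total number of queries is $O(\delta^{-2})$, and $y\le f(x_0)+\sigma e$.

It remains to find a minimal point within $5b^2r$ of $y$. Put $\gamma:=\gamma_j$ and $\Delta:=\ell(\alpha-y)$. The choice of $i,j$ gives
$$\Delta\le M\le b\Delta,\qquad\gamma(y)\le\gamma(y_j)\le m_j+\delta.\tag{8}$$

*Case 1: $\Delta\le2r$.* Take a minimal point $z\le\bar y$. For every $k$, we have $\gamma_k(\alpha-z)\le\gamma_k(\alpha-y_k)+\delta\le M+\delta$. Hence $\ell(\alpha-z)\le3br$, and $\|y-z\|\le2br+3b^2r\le5b^2r$.

*Case 2: $\Delta>2r$.* We first find $z\in\operatorname{Min}f(S)$ with
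$$z\le\alpha,\qquad|\gamma(y-z)|\le\delta.\tag{9}$$
If $\gamma(y)\ge m_j$, take a minimal point below a point attaining $m_j$, and use (8). If $\gamma(y)<m_j$, minimize $g(\cdot-\bar y)$ over $\{y'\in f(S):\gamma(y')\le\gamma(y)\}$. A minimal point $z$ below a minimizer is again a minimizer. Since $\gamma(z)<m_j$, we have $0<g(z-\bar y)\le g(y-\bar y)\le\delta$. Lemma 5.1 rules out $\gamma(z)<\gamma(y)$, so (9) holds.

By (8) and (9), $\gamma(\alpha-z)\ge\Delta-\delta>0$. We may thus write $\alpha-y=\Delta c$ and $\alpha-z=\Delta'c'$, with $c,c'\in K$ and $\Delta'>0$. By (7), $\Delta_0:=\min\{\Delta,\Delta'\}\le4\delta/\sigma$. Lemmas 5.2 and 2.2 give
$$\Delta_0\|c-c'\|\le2\Delta_0\,w(4\lambda\delta/\Delta_0)\le r.\tag{10}$$
Now
$$y-z=\Delta_0(c'-c)+(\Delta'-\Delta)c'',$$
where $c''=c$ if $\Delta'\le\Delta$, and $c''=c'$ otherwise. We have $\gamma(c)=M/\Delta\ge1$. If $\Delta'>\Delta$, then (10) gives $\|c-c'\|\le1/2$. So $\gamma(c'')\ge1/2$ in either event.

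Applying $\gamma$ and using (9) and (10), we get $|\Delta'-\Delta|\le2(\delta+r)\le4r$. Therefore $\|y-z\|\le r+4br\le5b^2r$. □

## 6 Lower bounds and the exact order of complexity

The lower bounds of Nemirovsky and Yudin [16] for scalar problems rest on maxima of signed coordinates. We use this function, with the string-guessing argument of Braun, Guzmán and Pokutta [6], to conceal which of two vector problems is being solved.

Let $A:\mathbb R^k\to\mathbb R^p$ be linear, let $c\in C$ and $0<\delta\le1/2$, and let $S\subseteq\mathbb R^k$ be compact and convex with $0\in S$. Let $\psi_0,\psi_+,\psi_-$ be Lipschitz real functions on $\mathbb R^k$, and put $f_\pm(x):=Ax+\psi_\pm(x)c$. For $N:=\lfloor(2\delta)^{-2}\rfloor$, $\xi\in\{-1,1\}^N$ and $z\in\mathbb R^N$, define
$$h_\xi(z):=\max_{j\le N}(-\xi_jz_j),\qquad F_{\pm,\xi}(x,z):=Ax+\max\{\psi_\pm(x),\ \psi_0(x)+\delta+h_\xi(z)\}\,c.$$
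We consider these objectives on $S\times B(0,1)$, with initial point $(0,0)$.

**Lemma 6.1** If the following conditions hold:

(i) $\psi_0$ is convex, $\psi_0(0)=0$, $\psi_\pm\le\psi_0+\delta$ on $\mathbb R^k$, and $\psi_\pm\ge\psi_0-\delta$ on $S$;

(ii) no point $y=Ax+tc$ with $x\in\mathbb R^k$, $t\ge\psi_0(x)+\delta$ and $y\le\delta c+\sigma e$ lies in both sets $\operatorname{Min}f_\pm(S)+B[0,\varepsilon]$;

(iii) the maps $F_{\pm,\xi}$ are $C$-convex (respectively, quasi $C$-convex);

then, for suitable oracles of the respective type, a method that finds a $(\sigma,\varepsilon)$-improvement for each $F_{\pm,\xi}$ with probability at least $2/3$ needs at least $N/6-1$ queries. This remains true if the output is not required to be near the feasible set.

*Proof* We have $F_{\pm,\xi}(x,z)\ge f_\pm(x)$. Equality holds for $x\in S$ and $z=\xi/\sqrt N$, because then $h_\xi(z)\le-2\delta$. Hence the minimal set of $F_{\pm,\xi}$ is $\operatorname{Min}f_\pm(S)$. Also, $F_{\pm,\xi}(0,0)=\delta c$.

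Call $(x,z)$ *correct* if $\xi_jz_j>0$ for all $j$. Given a query, inspect the signs $\xi_j$ in order of nonincreasing $|z_j|$, breaking ties by index, and stop at the first $j$ with $\xi_jz_j\le0$. If the query is not correct, then $h_\xi(z)=-\xi_jz_j\ge0$ for this $j$. At such a point, $F_{\pm,\xi}$ agrees with its $C$-convex minorant
$$(x',z')\mapsto Ax'+\bigl(\psi_0(x')+\delta-\xi_jz'_j\bigr)c.$$
The oracle returns the value and a subgradient of this minorant, chosen by a fixed rule, or the normals obtained from that subgradient. This answer is admissible. It depends only on the query and the inspected signs. At correct points, any admissible answer may be given.

Choose $\xi$ and the sign $\pm$ uniformly and independently, and fix the random choices of a method making $T$ queries. Regard its output as query $T+1$. Up to and including the first correct point, each query is determined by the signs inspected earlier. A sign inspected for the first time stops the inspection with conditional probability at least $1/2$. So each of these queries inspects at most two new signs in expectation.

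A correct point requires all $N$ signs to have been inspected. By Markov's inequality, one occurs with probability at most $2(T+1)/N$, and this event depends only on $\xi$.

If no correct point occurs, the output has the same value for both choices of $\pm$. By (ii), it succeeds for at most one of them. The probability of success is thus at most $\frac12+(T+1)/N$, and the assertion follows. □

**Theorem 6.1** There is $\varepsilon_0>0$, depending only on $C,e,\ell$, such that for $0<\sigma,\varepsilon\le\varepsilon_0$:

(i) $T_{\rm c}(\sigma,\varepsilon)\gtrsim\sigma^{-2}(1+w(\sigma)/\varepsilon)^2$;

(ii) $T_{\rm q}(\sigma,\varepsilon)\gtrsim(\sigma\varepsilon)^{-2}$ if $p=2$.

*Proof* We apply Lemma 6.1 to three families, with $\sigma,\varepsilon\le1/(54b)$, and normalize afterwards.

*Family 1.* Choose $d\in K$ and $\gamma\in\Gamma_0$ with $\gamma(d)=0$. Let
$$S=[0,1],\quad As=-sd,\quad c=e,\quad\psi_0(s)=3\sigma|s|,\quad\psi_\pm=0,\quad\delta=3\sigma.$$
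Condition (i) of the lemma holds, the maps $F_{\pm,\xi}$ are $C$-convex, and $\operatorname{Min}f_\pm(S)=\{-d\}$. For $y=-sd+te$ as in condition (ii), applying $\gamma$ gives $t\le\delta+\sigma$, so $|s|\le1/3$. Then $\|y+d\|\ge\ell(y+d)\ge2/3>\varepsilon$, and (ii) holds.

*Family 2.* Assume $\varepsilon\le w(\sigma)$. Use the maps (4) on $S_\rho$, with $\rho:=9b\varepsilon/w(\sigma)\le9b$. Thus
$$A(s,r)=-sv+ru,\quad c=e,\quad\psi_0=3\sigma|r|,\quad\psi_\pm=3\sigma|r\mp\rho|,\quad\delta=3\sigma\rho=\frac{27b\,\sigma\varepsilon}{w(\sigma)}.$$
Again (i) holds and the maps are $C$-convex. For $y=-sv+ru+te$ as in (ii), applying the functional $\gamma$ of (3) gives $s\gamma(-v)\le\sigma$. Hence $s\le1$ and $\ell(y)\ge-1$. Points of the two minimal sets within $\varepsilon$ of $y$ would be at least $3\varepsilon$ apart, by Lemma 3.1. This is impossible, so (ii) holds.

*Family 3.* Assume $p=2$. Using the endpoints of $\Gamma$ as coordinates, we have $C=\mathbb R^2_+$, $e=(1,1)$ and the maximum norm. Put
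$$I_+:=[0,\varepsilon]+8\varepsilon\mathbb Z,\qquad I_-:=I_++4\varepsilon,\qquad\psi_\pm(s):=8\sigma\int_0^s\mathbf 1_{I_\pm}(t)\,dt.$$
Let $S=[0,2]$, $As=(-s,0)$, $c=(0,1)$, $\psi_0(s)=\sigma s$ and $\delta=8\sigma\varepsilon$. Then $|\psi_\pm-\psi_0|\le\delta$, so (i) holds. The functions $\psi_\pm$ are monotone, so both components of $F_{\pm,\xi}$ are quasiconvex.

A point $y=(-s,t)$ as in (ii) has $s\le1$. If $f_\pm(s_\pm)$ is minimal and within $\varepsilon$ of $y$, then $s_\pm<2$. This forces $s_\pm\in I_\pm$, because $\psi_\pm$ is locally constant outside $I_\pm$. The sets $I_+$ and $I_-$ are $3\varepsilon$ apart, so (ii) holds.

In each family $\delta\le27b\sigma$. For sufficiently small $\sigma$, Lemma 6.1 therefore gives a lower bound of order $\delta^{-2}$.

The Lipschitz constants and the diameters of all these problems are bounded by a constant $L\ge1$ depending only on $b$. Put $\Lambda:=L^2$, and construct the families with $(\Lambda\sigma,\Lambda\varepsilon)$ in place of $(\sigma,\varepsilon)$. Replace each objective $F$ by $F(L\,\cdot)/\Lambda$, and divide the feasible set by $L$. This gives normalized problems with tolerances $(\sigma,\varepsilon)$.

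Family 1 yields $T_{\rm c}\gtrsim\sigma^{-2}$, which proves the first assertion when $\Lambda\varepsilon>w(\sigma)$. Otherwise $\Lambda\varepsilon\le w(\sigma)\le w(\Lambda\sigma)$, and Family 2 yields $T_{\rm c}\gtrsim(w(\sigma)/(\sigma\varepsilon))^2$, which proves it in the remaining case. Family 3 gives the second assertion. □

The upper and lower bounds now combine into the main result.

**Theorem 6.2** Let $C\subseteq\mathbb R^p$, $p\ge2$, be a closed, convex, pointed cone with nonempty interior. There is $\varepsilon_0>0$ such that, for all $0<\sigma,\varepsilon\le\varepsilon_0$,
$$T_{\rm c}(\sigma,\varepsilon)\asymp\frac1{\sigma^2}\Bigl(1+\frac{w(\sigma)}\varepsilon\Bigr)^2,\qquad
T_{\rm q}(\sigma,\varepsilon)\asymp\begin{cases}(\sigma\varepsilon)^{-2},&\text{if }p=2,\\ T_{\rm c}(\sigma,\varepsilon),&\text{if }p\ge3.\end{cases}$$
These orders are attained by deterministic methods that query and return only feasible points.

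*Proof* The lower bounds follow from Theorem 6.1 and $T_{\rm c}\le T_{\rm q}$. The upper bound for $T_{\rm c}$ is Theorem 3.2. For $T_{\rm q}$, use Theorem 4.1 if $p=2$, Theorem 4.1 with Lemma 2.2(iii) if $C$ is not rotund, and Theorem 5.1 in the remaining case. □

**Corollary 6.1** For small $\varepsilon$, the relation $T_{\rm c}(\varepsilon,\varepsilon)\asymp\varepsilon^{-2}$ holds if and only if $p=2$. If $p\ge3$, both $T_{\rm c}(\varepsilon,\varepsilon)$ and $T_{\rm q}(\varepsilon,\varepsilon)$ lie between constant multiples of $\varepsilon^{-3}$ and $\varepsilon^{-4}$. Every exponent in $[3,4]$ occurs for some cone.

*Proof* Apply Theorem 6.2, Lemma 2.2 and Example 2.1. The exponent $4$ occurs for every cone that is not rotund, in particular for polyhedral cones with $p\ge3$. □

**Remark 6.1** The tolerance $\sigma$ cannot be dispensed with. A $(0,\varepsilon)$-improvement is a $(\sigma,\varepsilon)$-improvement for every $\sigma>0$, so $T_{\rm c}(0,\varepsilon)=\infty$ for $\varepsilon\le\varepsilon_0$. On normalized convex problems, a method whose output must satisfy $f(x)\le f(x_0)$ exactly cannot be guaranteed to reach $D(\varepsilon)$ in a number of queries independent of $m$.

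## 7 Conclusions

For every fixed closed, convex, pointed ordering cone with nonempty interior, we have determined the order of the number of queries needed to improve a feasible point to an LP approximate efficient solution of a normalized convex or quasiconvex problem. Applying the methods with $\sigma,\varepsilon\to0$ produces LP minimizing sequences at an explicit cost, whether or not the minimal set is closed. When the problem is LP well-posed in the sense of [12], these sequences have subsequences converging to efficient solutions $x$ with $f(x)\le f(x_0)$.

Our estimates concern distances in the objective space, and the lower bounds use nonsmooth problems in which the number of variables grows with the accuracy. The constant obtained in Lemma 4.1 grows rapidly with $p$, and we have not tried to optimize it. The best dependence on $p$, and the corresponding orders for objectives with Lipschitz derivatives, are not determined here.
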